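\documentclass[english]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MTP}{MTP$_2$}

\begin{document}

\title{Certifying Tree Structure without Smoothness\\ under Total Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dependence tree can be learned from pairs of variables, but the error of the resulting approximation depends on the full $d$-dimensional density. We show that under multivariate total positivity this error is controlled by local statistics. For every totally positive density and every decomposable graph, the total variation distance from the density to its Markov approximation is at most a universal constant times a sum of conditional covariances, one for each missing edge. From this inequality we construct a rank-based, polynomial-time procedure that selects a forest from $N$ samples and gives an upper confidence bound on its error. The bound is valid in finite samples for every totally positive density. If the density is a tree whose edge copula densities are bounded above and below, the bound is of order $d/\sqrt N$ up to logarithms. No smoothness is assumed, not even continuity. We prove that this rate is optimal up to logarithms when $N\ge d^6$. Without total positivity, exponentially many samples are needed.
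\end{abstract}

\section{Introduction}

Dependence trees are among the few models of a high dimensional density that can be fitted cheaply. The Chow-Liu (CL) algorithm finds the best one from the pairwise mutual informations (MI)~\cite{chowliu}. It returns a tree whether or not any tree is adequate, so one still needs to know how well the result fits. Moon, Noshad, Yasaei Sekeh and Hero~\cite{moon} took up this question for continuous data. They estimate a divergence between a $d$-dimensional density and its tree approximation, and they obtain the parametric rate when the density has more than $d/2$ derivatives. Some assumption on the joint density is unavoidable: if it is only bounded above and below, order $2^{d/2}$ samples are needed (Section~\ref{sec:lower}). This paper shows that one qualitative assumption, multivariate total positivity of order two (\MTP), can take the place of smoothness. Under it, the fit of a learned tree can be certified in total variation at the parametric rate, up to logarithms, with an error that grows only linearly in $d$.

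Guarantees for selecting a tree are available for discrete data~\cite{dp,bgpv} and for continuous data~\cite{liu,gkw}. They assume that the truth is a tree or compare the output with the best tree, so they do not bound the lack of fit. For three variables, testing a given tree means testing conditional independence. This is impossible without assumptions~\cite{shah}. Under $s$-H\"older conditions the optimal separation in total variation is $N^{-2s/(5s+2)}$~\cite{nbw}, and the same exponent governs the learning of polyforests~\cite{gwa}. Hore et al.~\cite{hore} use stochastic monotonicity instead of smoothness to control the level of a conditional independence test. Our task is different: we must bound, from above, the distance from the whole joint law to the model.

The \MTP{} class~\cite{fkg,kr} contains ferromagnetic Ising models and Gaussian laws with nonnegative partial correlations. It is closed under marginalization and increasing changes of the coordinates, so it allows latent variables and interactions of every order. Its Markov properties are developed in~\cite{fallat}. Estimation has been studied for Gaussian models~\cite{luz} and for bivariate densities~\cite{hmrr}. The closest result to ours that we know is Newman's inequality~\cite{newman}. For positively associated variables, it bounds the gap between the joint characteristic function and the product of the marginal ones by a sum of covariances. Order restrictions have also been used to test uniformity on the Boolean cube~\cite{rs} and independence in ferromagnetic Ising models~\cite{ddk}.

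Our main inequality has the form of Newman's, but it controls total variation and applies to every decomposable graph. Its constant does not depend on the density, the dimension or the graph. We turn it into a confidence bound for a forest selected from the data, and we prove a lower bound that determines the joint dependence on $d$ and $N$ once $N\ge d^6$.

\section{Decomposable Model Learning}\label{sec:model}

Let $X=(X_1,\dots,X_d)$, $d\ge2$, have Lebesgue density $p$, and write $\rho_{uv}=p_{uv}/(p_up_v)$. The approximation of $p$ along a forest $F$ is
\[
p_F(x)=\prod_{v}p_v(x_v)\prod_{uv\in F}\rho_{uv}(x_u,x_v).
\]
We measure its error by $\TV(p,p_F)=\frac12\int|p-p_F|$. A \emph{certificate} of level $\delta$ for a class of densities is a forest $\hat F$ and a number $U$, computed from $N$ i.i.d.\ samples, such that
\[
\Pr\left(\TV(p,p_{\hat F})\le U\right)\ge1-\delta
\]
for every $p$ in the class. Since $\int p_F^{\alpha}p^{1-\alpha}\ge\int\min(p,p_F)$, the interval $[1-U,1]$ then covers the R\'enyi integrals considered in~\cite{moon}, for all $\alpha\in(0,1)$ at once.

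The density $p$ is \MTP{} if $p(x)p(y)\le p(x\vee y)p(x\wedge y)$ for all $x,y$, where $\vee$ and $\wedge$ act coordinatewise. Integer-valued data are covered by adding independent uniform noise on $[0,1)$ to each coordinate. For $B\ge2$, let $\mathcal T_B$ be the set of \MTP{} densities such that $p=p_T$ for some tree $T$, with $1/B\le\rho_{uv}\le B$ on each edge of $T$. The degrees and the marginals are unrestricted. We seek a certificate that is valid for all \MTP{} densities and is small on $\mathcal T_B$.

Our inequality holds for any decomposable graph $G$~\cite{lauritzen}. Such a graph has a junction tree. Its nodes, called \emph{bags}, are complete sets of vertices. Every vertex and edge lies in some bag, and the bags containing a given vertex form a subtree. By inserting bags we arrange that the root bag is empty and that adjacent bags differ by exactly one vertex. Let $\mathrm{pa}(v)$ be the set of other vertices in the bag containing $v$ that is closest to the root. Then
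\[
p_G(x)=\prod_v p\left(x_v\mid x_{\mathrm{pa}(v)}\right).
\]
For nonadjacent $u$ and $v$, let $Q_{uv}$ be the first bag without $u$ on the path from the bags containing $u$ to those containing $v$. It contains neither vertex, and it separates them in $G$.

For a forest $F$ we use the following junction tree. Choose a root in each component and join these roots to a new vertex $0$, giving a tree $F^+$. We call $1,\dots,d$ the \emph{real} vertices and take $X_0$ to be constant. The bags are the real vertices, the edges of $F$, and the empty set in the position of $0$. For a nonadjacent pair $u,v$, write $u'$ and $v'$ for the neighbors of $u$ and $v$ on the path between them in $F^+$. Conditioning on $X_{Q_{uv}}$ then means conditioning on $X_{u'}$.

\section{Lack of Fit Estimation}\label{sec:est}

We 1) bound the lack of fit by local covariances, 2) select a forest, and 3) estimate the sum of the covariances from above. Let $S_{u|Q}$ be the indicator that $X_u$ exceeds its conditional median given $X_Q$. Define
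\begin{equation}\label{eq:gamma}
\Gamma=\sum_{\{u,v\}\notin G}\E\,\Cov\left(S_{u|Q_{uv}},S_{v|Q_{vu}}\;\middle|\;X_{Q_{uv}\cup Q_{vu}}\right).
\end{equation}

\begin{thm}\label{thm:ineq}
If $p$ is \MTP{} and $G$ is decomposable, then every term of (\ref{eq:gamma}) is nonnegative and
\[
d^{-2}\,\Gamma\le\TV(p,p_G)\le1824\,\Gamma .
\]
\end{thm}

For the empty graph, the theorem says that the covariances of the median splits control the total variation distance from joint independence. For a forest, each term involves at most four variables. The proof compares conditional laws one pair at a time, as in a vine decomposition~\cite{vines}. The difficulty is that a covariance says little once one of its indicators is nearly determined by the conditioning variables. We order the pairs along a depth-first tour of the junction tree, so that this event is controlled by the same sum $\Gamma$.

We now define the certificate. Fix $B\ge2$ and $\delta\le1/2$, and put $L=\ln(dN/\delta)$. Let $k$ be the largest even integer not exceeding $\sqrt{N/(A_0L)}$, where $A_0$ is a sufficiently large constant depending only on $B$. If $k=0$, return the empty forest and $U=1$. The first $\lfloor N/2\rfloor$ observations form a pilot sample.

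\emph{Selection.} Let $\Phi(x,y)=\sqrt{x(1-x)y(1-y)}+1/k$ and
\begin{equation}\label{eq:w}
w_{uv}=\sup_{s,t}\frac{\Cov\left(\one\{X_u>s\},\one\{X_v>t\}\right)}{\Phi\left(\Pr(X_u>s),\Pr(X_v>t)\right)}.
\end{equation}
Let $\hat w_{uv}$ be the same quantity for the empirical law of the pilot sample. Take $\hat F$ to be a maximum weight spanning forest of the pairs with $\hat w_{uv}>1/k$.

\emph{Binning.} Use the pilot order statistics to cut each axis into $k^2$ \emph{fine} bins whose counts differ by at most one. Group consecutive blocks of $k$ fine bins into $k$ \emph{coarse} bins. Let $S_v$ indicate that $X_v$ lies in the upper $k/2$ coarse bins. Return $U=1$ if $k<4d$. Also return $U=1$ if, for some two coordinates, a product of two coarse bins has pilot frequency outside $[1/(8Bk^2),\,8B/k^2]$. Otherwise let $d_a$ be the degree of $a$ in $\hat F^+$. Discard the lowest $d_a$ and the highest $d_a$ coarse bins of coordinate $a$, and let $R_a$ be the interval that remains.

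\emph{Kernel.} For a real vertex $a$, put
\begin{align*}
J_a(x,y)&=k\,\one\{x_a,y_a\in R_a\text{ lie in the same coarse bin}\},\\
J_{aa}(x,y)&=k^2\,\one\{x_a,y_a\in R_a\text{ lie in the same fine bin}\}.
\end{align*}
Set $J_0=J_{00}=1$, and $J_{ab}=J_aJ_b$ for $a\ne b$. With $D_u=S_u(x)-S_u(y)$, define
\begin{equation}\label{eq:h}
h(x,y)=\sum_{\{u,v\}\notin\hat F}J_{u'v'}(x,y)\,D_uD_v ,
\end{equation}
where $u$ and $v$ are distinct real vertices.

\emph{Averaging.} From the remaining observations form $m=\lceil6\ln(2/\delta)\rceil$ disjoint batches of size $2n$, where $n=\lfloor N/(4m)\rfloor$. For a batch $X^1,\dots,X^n,Y^1,\dots,Y^n$ compute
\begin{equation}\label{eq:V}
H_i=\frac1n\sum_{j=1}^nh(X^i,Y^j),\qquad
V=\frac1n\sum_iH_i+\frac{C_1}{n}\left(\Big(\sum_iH_i^2\Big)^{1/2}+M\right).
\end{equation}
Here $M=8Bd^2$, and $C_1$ is the universal constant of Lemma~\ref{lem:ustat}. Let $\bar V$ be a median of the $m$ values, and return
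\[
U=\min\left\{1,\;16d/k+2^{29}B^4\max(\bar V,0)\right\}.
\]
The procedure depends only on the ranks of the data and runs in time polynomial in $d$ and $N$.

\begin{thm}\label{thm:cover}
For every \MTP{} density $p$ and every choice of $B$, we have $\TV(p,p_{\hat F})\le U$ with probability at least $1-\delta$.
\end{thm}

No bound or smoothness condition on $p$ is needed here. The reason is that under \MTP{} coarser conditioning can only increase an expected conditional covariance. The bias caused by binning is therefore always conservative.

\begin{thm}\label{thm:rate}
Let $p\in\mathcal T_B$ have tree $T$. With probability at least $1-\delta$, every edge of $\hat F$ belongs to $T$, every edge of $T\setminus\hat F$ has MI at most $CL^3/N$, and
\[
U\le C\,\frac{d\,L^{3/2}}{\sqrt N}.
\]
The constant $C$ depends only on $B$.
\end{thm}

No minimum edge strength is assumed. The kernel has order $d^2$ terms, but they are nearly orthogonal, which is why only one factor of $d$ appears. The two theorems also give a goodness-of-fit test: reject when $U\ge\epsilon$. This tests $\mathcal T_B$ against all \MTP{} densities with $\min_F\TV(p,p_F)\ge\epsilon$. Both error probabilities are at most $\delta$ once $N>C^2d^2L^3/\epsilon^2$.

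\section{Lower Bounds}\label{sec:lower}

We first show that boundedness cannot replace positivity, using a construction of the type in~\cite{paninski}. On the unit cube, let $\sigma_v$ be $1$ if $x_v>1/2$ and $-1$ otherwise. For $d\ge3$ take
\[
p_\xi=1+\tfrac12\sigma_1\sigma_2\sigma_3\,\xi(\sigma_4,\dots,\sigma_d),
\]
where $\xi$ is a table of independent random signs. All bivariate marginals are uniform, so every forest has error $1/4$. For two independent tables, Hoeffding's lemma gives $\E(\int p_\xi p_{\xi'})^N\le\exp(N^2/2^{d+2})$. The left side equals one plus the $\chi^2$ divergence between the averaged law of the sample and its law under the uniform density. So if $N=o(2^{d/2})$, a certificate that is valid for all $p_\xi$ returns $U\ge1/4$ on uniform data with probability at least $1-\delta-o(1)$.

Under \MTP{} the limit is polynomial.

\begin{thm}\label{thm:lower}
Let $d\ge5$ and
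\[
\epsilon_N=c\min\left\{1,\;d/\sqrt N,\;\sqrt d\,N^{-5/12}\right\},
\]
where $c>0$ is a sufficiently small universal constant. There are $p^*\in\mathcal T_2$ and a finite family $\mathcal P$ of \MTP{} densities with the following properties. Each member of $\mathcal P$ is at total variation distance at least $\epsilon_N$ from every density that is Markov on a tree. The average of $p^{\otimes N}$ over $\mathcal P$ is within total variation $1/4$ of $(p^*)^{\otimes N}$.

Consequently, every certificate of level $1/4$ for the \MTP{} class returns $U\ge\epsilon_N$ with probability at least $1/2$ under $p^*$.
\end{thm}

For $N\ge d^6$ we have $\epsilon_N=cd/\sqrt N$, which matches Theorem~\ref{thm:rate} up to logarithms. For smaller $N$ the two bounds do not match. At a small fixed accuracy they place the required sample size between $d^{6/5}$ and $d^2\ln^3d$.

\section{Conclusion}

For totally positive densities, the error of a decomposable approximation is bounded by a sum of local covariances with a universal constant. This yields a finite-sample certificate for a learned forest whose size is $d/\sqrt N$ up to logarithms, with no smoothness assumption.

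Total positivity is assumed and is not tested by the procedure. The bounds on $\rho_{uv}$ in Theorem~\ref{thm:rate} exclude correlated Gaussian edges, as do the density bounds in~\cite{moon}, although Theorems~\ref{thm:ineq} and~\ref{thm:cover} apply to them. The constants are large and have not been optimized. The exact rate for $N<d^6$ remains open.

\appendix

\section{Assumptions}

Theorems~\ref{thm:ineq} and~\ref{thm:cover} assume only that $p$ is \MTP. We use the following standard properties~\cite{kr,fallat}. Increasing means coordinatewise nondecreasing, and statements about conditional laws hold almost surely.
\begin{itemize}
\item $(\mathcal A.1)$: Marginals, conditional densities, and normalized restrictions to products of intervals are \MTP.
\item $(\mathcal A.2)$: $\Cov(f(X),g(X))\ge0$ for bounded $f,g$ that are increasing on a set of probability one.
\item $(\mathcal A.3)$: If $f$ is bounded and increasing, so is a version of $\E[f(X)\mid X_A=x_A]$.
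\end{itemize}
Let $S=\one\{X_u>s\}$ and $S'=\one\{X_v>t\}$. These properties and the law of total covariance give
\begin{equation}\label{eq:coarse}
\Cov(S,S'\mid X_A)\ge0,\qquad \E\left[\Cov(S,S'\mid X_A)\mid\mathcal G\right]\le\Cov(S,S'\mid\mathcal G).
\end{equation}
Here $\mathcal G$ is generated either by some of the coordinates in $A$ or by a partition of the range of $X_A$ into boxes. The thresholds may be $\mathcal G$-measurable.

We also need a continuity property, which does not require \MTP. For fixed indicator functions $S,S'$ and any densities $p,q$,
\begin{equation}\label{eq:lip}
\left|\E_p\Cov_p(S,S'\mid X_A)-\E_q\Cov_q(S,S'\mid X_A)\right|\le2\TV(p,q).
\end{equation}
Indeed, let $f_{ij}(x_A)$ be the joint density of $X_A$ and the event $\{S=i,S'=j\}$. The expected covariance is the integral of $(f_{00}f_{11}-f_{01}f_{10})/\sum_{ij}f_{ij}$, and the four partial derivatives of this expression lie in $[-1,1]$.

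Theorem~\ref{thm:rate} assumes in addition that $p\in\mathcal T_B$, where the bounds on $\rho_{uv}$ hold almost everywhere for the product of the marginals. This implies:
\begin{itemize}
\item $(\mathcal A.4)$: $1/B\le\rho_{uv}\le B$ for all $u\ne v$. The law of at most four distinct coordinates has density at most $B^5$ with respect to the product of its marginals.
\end{itemize}
The first claim holds because $\rho_{uv}$ is an average of the ratio on the last edge of the path from $u$ to $v$. For the second, add at most two branch points. The resulting variables are Markov on a tree with at most five edges.

\section{Proof of the Covariance Inequality}

We begin with two variables. The first step uses the interpretation of Kendall's tau as an average of $2\times2$ determinants~\cite{nelsen}.

\begin{lem}\label{lem:pair}
Let $(Y,Z)$ have an \MTP{} density $f$ with marginals $f_1,f_2$. If $S=\one\{Y>s\}$ and $S'=\one\{Z>t\}$ have positive variances, then
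\[
\TV(f,f_1f_2)\le\frac{2\Cov(S,S')}{\Var[S]\,\Var[S']}.
\]
\end{lem}

\begin{proof}
For $W=(y,z)$ and $W'=(y',z')$, put $\Lambda(W,W')=f(y,z)f(y',z')-f(y,z')f(y',z)$. Then
\begin{equation}\label{eq:det}
f(y,z)-f_1(y)f_2(z)=\int\Lambda(W,W')\,dW'.
\end{equation}
Where $f(W)$ and $f(W')$ are positive, let $\lambda=\Lambda/(f(W)f(W'))$ if $y<y'$ and $z<z'$, and let $\lambda=0$ otherwise. Thus $0\le\lambda\le1$. Exchanging $y$ with $y'$, or $z$ with $z'$, does not change $|\Lambda|$. So (\ref{eq:det}) gives $\TV(f,f_1f_2)\le2\E\lambda(W,W')$ for independent $W,W'$ with density $f$.

The function $\lambda$ is decreasing in $W$. Indeed, if $\tilde y\le y<y'$ and $\tilde z\le z<z'$, two uses of the \MTP{} inequality give
\[
f(\tilde y,z')f(y,z)f(y',\tilde z)\le f(y,z')f(\tilde y,z)f(y',\tilde z)\le f(y,z')f(y',z)f(\tilde y,\tilde z).
\]
Symmetrically, $\lambda$ is increasing in $W'$. By $(\mathcal A.2)$, its mean can only increase when we condition $W$ on $\{S=S'=0\}$ and $W'$ on $\{S=S'=1\}$. With $P_{ij}=\Pr(S=i,S'=j)$, the conditioned mean is
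\[
\frac{P_{00}P_{11}-P_{01}P_{10}}{P_{00}P_{11}}=\frac{\Cov(S,S')}{P_{00}P_{11}}.
\]
Finally, $P_{00}P_{11}\ge\Var[S]\Var[S']$ by $(\mathcal A.2)$.
\end{proof}

We prove Theorem~\ref{thm:ineq} in a form that allows approximate medians and discarded values.

\begin{prop}\label{prop:general}
Let $p$ be \MTP{} and $0<c\le1/2$. For each bag $Q$ choose a measurable set $R_Q$ of values of $X_Q$. Whenever $Q\cup\{u\}$ is a larger bag adjacent to $Q$, let $S_{u|Q}$ indicate that $X_u$ exceeds some measurable function of $X_Q$. Assume that $c\le\Pr(S_{u|Q}=1\mid X_Q)\le1-c$ on $R_Q$. Put
\[
\kappa_{uv}=\E\left[\Cov\left(S_{u|Q_{uv}},S_{v|Q_{vu}}\mid X_{Q_{uv}\cup Q_{vu}}\right)\one\{X_{Q_{uv}}\in R_{Q_{uv}},\,X_{Q_{vu}}\in R_{Q_{vu}}\}\right].
\]
Then
\[
\TV(p,p_G)\le2\Pr(X_Q\notin R_Q\text{ for some }Q)+\frac{228}{c^3}\sum_{\{u,v\}\notin G}\kappa_{uv}.
\]
\end{prop}

\begin{proof}
Let $Q_0=\emptyset,Q_1,Q_2,\dots$ be a depth-first tour of the junction tree from its root. The tour crosses each edge once in each direction. Put $A_{s,t}=Q_s\cup\dots\cup Q_t$. Call $(s,t)$ with $s\le t$ a \emph{window} for $(u,v)$ if
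\[
Q_{s-1}=Q_s\cup\{u\},\qquad Q_{t+1}=Q_t\cup\{v\},\qquad u\ne v,\qquad u,v\notin A_{s,t}.
\]
The bags visited from time $s$ to time $t$ form a connected set. It avoids the subtrees of bags containing $u$ and $v$, and it is joined to them by two different edges. A tree has no cycle, so these two subtrees are disjoint, and $Q_s=Q_{uv}$ and $Q_t=Q_{vu}$. The ordered pair $(u,v)$ determines both directed edges, so it has at most one window.

Write $\mathcal L$ for a conditional law. For a window, with $A=A_{s,t}$, define
\[
\Delta^-_{s,t}=\TV\left(\mathcal L(X_u\mid X_A,X_v),\mathcal L(X_u\mid X_A)\right),\qquad
\Delta^+_{s,t}=\TV\left(\mathcal L(X_v\mid X_A,X_u),\mathcal L(X_v\mid X_A)\right).
\]
Given $X_A$, each has mean equal to the total variation distance between $\mathcal L(X_u,X_v\mid X_A)$ and the product of its marginals.

Let $E_{s,t}$ be the event that $X_{Q_s}\in R_{Q_s}$, $X_{Q_t}\in R_{Q_t}$, and the conditional means of $S_{u|Q_s}$ and $S_{v|Q_t}$ given $X_A$ both lie in $[c/2,1-c/2]$. This event is determined by $X_A$. On it, both conditional variances are at least $3c/8$. Lemma~\ref{lem:pair} and (\ref{eq:coarse}) therefore give
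\[
\E\left[(\Delta^-_{s,t}+\Delta^+_{s,t})\one_{E_{s,t}}\right]\le\frac{256}{9c^2}\kappa_{uv}.
\]
Let $Z$ be the sum of $(\Delta^-_{s,t}+\Delta^+_{s,t})\one_{E_{s,t}}$ over all windows. Then
\begin{equation}\label{eq:EZ}
\E Z\le\frac{512}{9c^2}\sum_{\{u,v\}\notin G}\kappa_{uv}.
\end{equation}

Suppose that $X_Q\in R_Q$ for all $Q$ and that $Z\le c/2$. We claim that every $E_{s,t}$ occurs, and we use induction on $t-s$. For $s\le j<t$, either $A_{s,j+1}=A_{s,j}$, or one new vertex is added and $(s,j)$ is a shorter window. The triangle inequality and the induction hypothesis give
\[
\TV\left(\mathcal L(X_u\mid X_{A_{s,t}}),\mathcal L(X_u\mid X_{Q_s})\right)\le\sum_{j<t:\ (s,j)\text{ a window}}\Delta^-_{s,j}\le Z\le c/2 .
\]
The same argument applies to $X_v$, using the windows $(i,t)$ with $i>s$. Together with the assumption on $R_Q$, this proves the claim.

Now order the vertices by first appearance in the tour. If $v$ first appears in $Q_{t+1}$, its predecessors are $A_{0,t}$ and $\mathrm{pa}(v)=Q_t$. Put $\tau_v=\TV(\mathcal L(X_v\mid X_{A_{0,t}}),\mathcal L(X_v\mid X_{Q_t}))$. By the same telescoping, $\tau_v$ is at most the sum of $\Delta^+_{s,t}$ over the windows ending at $t$. So $\sum_v\tau_v\le Z$ in the situation of the claim. In all cases,
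\begin{equation}\label{eq:tau}
\min\Big(1,\sum_v\tau_v\Big)\le\one\{X_Q\notin R_Q\text{ for some }Q\}+2Z/c .
\end{equation}

The last step is a stopping argument of the kind used in~\cite{kls}. Let
\[
a_v=\left(1-\frac{p(X_v\mid X_{\mathrm{pa}(v)})}{p(X_v\mid X_{<v})}\right)_+,
\]
so that $\E[a_v\mid X_{<v}]=\tau_v$. Then $1-\TV(p,p_G)=\E\min(1,p_G/p)\ge\E\prod_v(1-a_v)$. The indicator $I_v=\one\{\sum_{u\le v}\tau_u\le1\}$ is determined by $X_{<v}$. Hence
\[
\TV(p,p_G)\le\E\min\Big(1,\sum_va_v\Big)\le\E\sum_vI_v\tau_v+\Pr\Big(\sum_v\tau_v>1\Big)\le2\E\min\Big(1,\sum_v\tau_v\Big).
\]
Combining this with (\ref{eq:EZ}) and (\ref{eq:tau}) proves the proposition.
\end{proof}

For Theorem~\ref{thm:ineq}, take conditional medians, $c=1/2$, and discard no values. Nonnegativity follows from (\ref{eq:coarse}). Under $p_G$, the variables $X_u$ and $X_v$ are independent given $X_{Q_{uv}\cup Q_{vu}}$. So by (\ref{eq:lip}), each of the at most $d^2/2$ terms of $\Gamma$ is at most $2\TV(p,p_G)$. This gives the lower bound.

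\section{Proof of Coverage Results}\label{app:cover}

The next lemma gives a confidence bound that adapts to the unknown variance of the kernel.

\begin{lem}\label{lem:ustat}
Let $X,Y$ be i.i.d., and let $h$ be symmetric with $\sup_x\E|h(x,Y)|\le M$ and $|h|\le Mn$. Put $\theta=\E h(X,Y)$, $h_1(x)=\E h(x,Y)$, and $\sigma^2=(1-1/n)\E h_1^2+\E h^2/n$. There are universal constants $C_1,C_2$ such that the statistic (\ref{eq:V}) satisfies
\[
\theta\le V\le\theta+C_2\left(\sigma/\sqrt n+M/n\right)
\]
with probability at least $4/5$.
\end{lem}

\begin{proof}
We have $\sigma^2=\E H_1^2\ge\max(\E h_1^2,\E h^2/n)$. Let $\hat\theta=n^{-1}\sum_iH_i$ and $\hat\sigma^2=n^{-1}\sum_iH_i^2$. Conditioning on $\mathbf Y=(Y^1,\dots,Y^n)$ gives $\Var[\hat\theta]\le2\sigma^2/n$. We claim that
\begin{equation}\label{eq:varvar}
\Var[\hat\sigma^2]\le CM^2\sigma^2/n
\end{equation}
for a universal $C$.

Let $\nu(x)=\E h(x,Y)^2$. Then $\nu\le M^2n$ and $\E h(x,Y)^4\le M^2n^2\nu(x)$. The fourth moment formula for an i.i.d.\ average gives
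\[
\E[H_1^4\mid X^1]\le C\left(h_1^4+\nu^2/n^2+M^2\nu/n\right)\le2CM^2\left(h_1^2+\nu/n\right).
\]
Thus $\E\Var[\hat\sigma^2\mid\mathbf Y]\le\E H_1^4/n$ has the required order.

Next, $\E[\hat\sigma^2\mid\mathbf Y]=n^{-2}\sum_{j,l}\Psi(Y^j,Y^l)$, where $\Psi(y,z)=\E[h(X,y)h(X,z)]$. By the Schur test, the integral operator with kernel $h$ has $L^2$ norm at most $M$. Hence $\E\Psi^2\le M^2\E h^2$, and $\Psi_1(y)=\E\Psi(y,Y)$ satisfies $\E\Psi_1^2\le M^2\E h_1^2$. The terms with $j\ne l$ have total variance at most $4\E\Psi_1^2/n+2\E\Psi^2/n^2$. The terms with $j=l$ have total variance at most $\E\nu^2/n^3\le M^2\E h^2/n^2$. This proves (\ref{eq:varvar}).

If $\sigma=0$ the lemma is immediate. Otherwise $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|/\sigma$. By Chebyshev's inequality, with probability at least $4/5$ both $|\hat\theta-\theta|\le\sqrt{20}\,\sigma/\sqrt n$ and $|\hat\sigma-\sigma|\le\sqrt{10C}\,M/\sqrt n$. The lemma follows.
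\end{proof}

Let $P$ be the law of $X$ and $\hat P$ the empirical law of the pilot sample. Let $\mathcal E$ be the event that
\begin{equation}\label{eq:vc}
\Big|\sqrt{\hat P(R)}-\sqrt{P(R)}\Big|\le\gamma/k
\end{equation}
for every rectangle $R$, bounded or not, in every pair of coordinates. Here $\gamma=C_0/\sqrt{A_0}$ with $C_0$ universal. We use the relative Vapnik--Chervonenkis inequalities~\cite[Section 5.1]{bbl}. For $n_0$ observations and a class with shatter function $\mathcal S$, they state that each of $\sup(P-\hat P)/\sqrt P$ and $\sup(\hat P-P)/\sqrt{\hat P}$ exceeds $2\sqrt{\ln(4\mathcal S(2n_0)/\beta)/n_0}$ with probability at most $\beta$. Rectangles have a polynomial shatter function. A union bound over pairs therefore gives $\Pr(\mathcal E)\ge1-\delta/2$ for a suitable $C_0$.

We take $A_0$ so large that $\gamma$ is small in terms of $B$ and $k^2\le n$. On $\mathcal E$, each fine bin then has probability in $[1/(2k^2),2/k^2]$, and each coarse bin has probability in $[1/(2k),2/k]$.

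To prove Theorem~\ref{thm:cover}, condition on a pilot sample in $\mathcal E$. We may assume that the binning step does not return $U=1$. By (\ref{eq:vc}), every product of two coarse bins has probability in $[1/(16Bk^2),16B/k^2]$. Hence $S_u=1$ has conditional probability at least $c=1/(64B)$ given that $X_a$ is in its lowest coarse bin. The same holds for $S_u=0$ given the highest bin. By $(\mathcal A.3)$,
\[
c\le\Pr(S_u=1\mid X_a)\le1-c\quad\text{on }R_a .
\]
Also $1/4\le\E S_u\le3/4$. So Proposition~\ref{prop:general} applies with $S_{u|Q}=S_u$ and the sets $R_a$, with no restriction on the other bags. The discarded probability is at most $\sum_{a\ge1}4d_a/k\le8d/k$.

Each $J_{ab}$ is a constant $K_{ab}\in\{1,k,k^2\}$ times the indicator that $x$ and $y$ lie in the same retained cell $\mathcal C$. Each such cell satisfies $1/(16B)\le K_{ab}P(\mathcal C)\le16B$. By (\ref{eq:coarse}),
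\[
\theta=\E h=\sum_{\{u,v\}\notin\hat F}\ \sum_{\mathcal C}2K_{u'v'}P(\mathcal C)^2\Cov(S_u,S_v\mid\mathcal C)\ge\frac1{8B}\sum_{\{u,v\}\notin\hat F}\kappa_{uv}.
\]
Proposition~\ref{prop:general} now gives $\TV(p,p_{\hat F})\le16d/k+2^{29}B^4\theta$.

The same cell bounds give $\sup_x\E|h(x,Y)|\le M$, and $|h|\le d^2k^2\le Mn$. By Lemma~\ref{lem:ustat} and Hoeffding's inequality over the $m$ batches,
\begin{equation}\label{eq:median}
\theta\le\bar V\le\theta+C_2\left(\sigma/\sqrt n+M/n\right)
\end{equation}
except with probability at most $e^{-0.18m}\le\delta/2$. This proves Theorem~\ref{thm:cover}.

\section{Proof of Selection Results}

In this appendix and the next, $p\in\mathcal T_B$ has tree $T$ and the pilot sample lies in $\mathcal E$. The symbol $\lesssim$ hides constants that depend only on $B$. If $k=0$, Theorem~\ref{thm:rate} is trivial, because then $N\lesssim L$ and every MI is at most $\ln B$. So assume $k\ge2$.

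\begin{lem}\label{lem:select}
We have $\hat F\subset T$. There is a constant $C_3\ge2$, depending only on $B$, such that every $ab\in T\setminus\hat F$ satisfies
\[
\|\rho_{ab}-1\|_{L^2(p_ap_b)}\le\eta:=C_3\ln k/k .
\]
\end{lem}

\begin{proof}
\emph{Contraction along paths.} Suppose that the path from $u$ to $v$ in $T$ has at least two edges and ends with $av$. Fix $s,t$, and put $x=\Pr(X_u>s)$ and $y=\Pr(X_v>t)$. By $(\mathcal A.3)$ and $\rho_{av}\ge1/B$,
\[
\Pr(X_v>t\mid X_a)=y/B+(1-1/B)g(X_a),
\]
where $g$ is increasing, takes values in $[0,1]$, and has mean $y$. The sets $\{g>z\}$ are half-lines, and their probabilities $y_z$ satisfy $\int_0^1y_z\,dz=y$. By the Markov property and the concavity of $\Phi(x,\cdot)$,
\[
\Cov(\one\{X_u>s\},\one\{X_v>t\})\le(1-1/B)w_{ua}\int_0^1\Phi(x,y_z)\,dz\le(1-1/B)w_{ua}\Phi(x,y).
\]
Repeating this from both ends gives $w_{uv}\le(1-1/B)w_e$ for every edge $e$ of the path.

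\emph{Estimation of the weights.} Fix two thresholds, and let $x,y\le1/2$ be the probabilities of the smaller half-lines. Their product set $R$ has $P(R)\le Bxy$, and the covariance in (\ref{eq:w}) is $\pm(P(R)-xy)$. Also $\sqrt{xy}\le2\Phi$ and $1/k\le\Phi$. By (\ref{eq:vc}), the empirical covariance has error at most $C\sqrt B\,\gamma\Phi/k$ with $C$ universal. The empirical denominator has error at most $4\gamma/k\le4\gamma\Phi$. So for small $\gamma$,
\[
|\hat w_{uv}-w_{uv}|\le\frac{w_{uv}+1/k}{10B}.
\]

Let $uv\notin T$ have $\hat w_{uv}>1/k$. Then $w_{uv}\ge1/(2k)$. So $w_{uv}$ and the weights on the path from $u$ to $v$ are estimated with relative error at most $3/(10B)$. By the contraction, every edge $e$ of the path has $\hat w_e>\hat w_{uv}$. A maximum weight spanning forest omits the strictly lightest edge of a cycle, so $uv\notin\hat F$. Therefore $\hat F$ consists of exactly the edges of $T$ with $\hat w>1/k$, and the other edges of $T$ have $w\le2/k$.

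\emph{The omitted edges.} Let $w_{ab}\le2/k$. Transform both marginals to be uniform, so that $\rho_{ab}$ becomes an \MTP{} density $f\le B$ on the unit square. Use $\Lambda$ and $\lambda$ from the proof of Lemma~\ref{lem:pair}. Given $W,W'$, let $\alpha$ be the least distance of $y,y'$ from $\{0,1\}$, and define $\beta$ likewise from $z,z'$.

Suppose that $k\sqrt{\alpha\beta}\ge16$. The four corner rectangles with sides $\alpha,\beta$ then have probabilities in $\alpha\beta[1-\vartheta,1+\vartheta]$, where $\vartheta=4/(k\sqrt{\alpha\beta})$. By monotonicity, $\lambda(W,W')$ is at most the mean of $\lambda$ when its arguments are drawn from $f$ restricted to the lower left and upper right corners. This mean is at most $1-(1-\vartheta)^2/(1+\vartheta)^2\le4\vartheta$. Thus in all cases
\[
|\Lambda|\le B^2\min\left\{1,16/(k\sqrt{\alpha\beta})\right\}.
\]
Under Lebesgue measure, $\alpha$ and $\beta$ are independent with densities at most $4$. By (\ref{eq:det}) and Jensen's inequality,
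\[
\int(f-1)^2\le\iint\Lambda^2\lesssim\int_0^1\!\!\int_0^1\min\Big\{1,\frac1{k^2\alpha\beta}\Big\}\,d\alpha\,d\beta\lesssim\frac{\ln^2k}{k^2}.\qedhere
\]
\end{proof}

The MI of an omitted edge is at most its $\chi^2$ divergence from independence, which is at most $\eta^2\lesssim L^3/N$. This proves the first two claims of Theorem~\ref{thm:rate}.

\section{Proof of Bias and Variance Results}

It remains to show that $U\lesssim d\eta$. This is trivial unless $k\ge4d$ and $d\eta\le1$, which we now assume. By $(\mathcal A.4)$, each product of coarse bins has probability in $[1/(4Bk^2),4B/k^2]$. So by (\ref{eq:vc}) the binning step does not return $U=1$. Writing $\|\cdot\|$ for the $L^2$ norm, we will prove
\begin{equation}\label{eq:goal}
\|h\|\lesssim dk,\qquad\|h_1\|\lesssim d,\qquad\theta\lesssim d\eta .
\end{equation}
Since $k^2\le n$, these bounds give $\sigma\lesssim d$. Then (\ref{eq:median}) gives $U\lesssim d\eta\lesssim dL^{3/2}/\sqrt N$, as required.

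Let $X,Y$ be independent with density $p$, and let $\E_Y$ integrate over $Y$ only. For a real vertex $u$ with neighbor $a$ in $\hat F^+$, put
\[
g_{ua}(x)=\Pr(S_u=1\mid X_a=x),\qquad\xi_{ua}=S_u(X)-g_{ua}(X_a),\qquad\beta_{ua}=g_{ua}(X_a)-g_{ua}(Y_a).
\]
Let $\omega_{ua}$ be the oscillation of $g_{ua}$ on the coarse bin containing $X_a$, with $\omega_{u0}=0$. Since $g_{ua}$ is increasing, its oscillations over the bins sum to at most one. Hence
\begin{equation}\label{eq:osc}
0\le\omega_{ua}\le1,\qquad\E\omega_{ua}\le2/k .
\end{equation}
In terms that contain $J_{aa}$ we use fine bins instead, and then $\E\omega_{ua}\le2/k^2$.

\subsection*{The second moment of the kernel}

Let $\Sigma_a$ be the sum of $D_u$ over the real neighbors of $a$ in $\hat F^+$. Grouping (\ref{eq:h}) by $(u',v')$ gives
\begin{equation}\label{eq:group}
|h|\le\sum_{a\ne b}J_aJ_b(|\Sigma_a|+1)(|\Sigma_b|+1)+\sum_aJ_{aa}(\Sigma_a^2+d_a).
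\end{equation}
Condition on the coordinates of $X$ and $Y$ at no more than four real vertices, one of which is $a$. All but at most three neighbors $u$ of $a$ lie in branches of $T$ that contain no conditioned vertex. For these, the $D_u$ are conditionally independent with means $\beta_{ua}$. So where $J_a\ne0$, the conditional $L^4$ norm of $|\Sigma_a|+1$ is at most a constant times
\[
\phi_a=\sqrt{d_a}+\sum_u\omega_{ua},
\]
where the sum is over the real neighbors of $a$. For $a=0$ take $\phi_0=d$.

Put $Z_a=J_a\phi_a$. For real $a$, (\ref{eq:osc}) and $d_a\le k$ give $\E\phi_a^2\lesssim d_a$. Hence $\E Z_a\lesssim\sqrt{d_a}$ and $\E Z_a^2\lesssim kd_a$. Expand the square of the first sum in (\ref{eq:group}). Each index occurs at most twice in a term. The conditional H\"older inequality, followed by $(\mathcal A.4)$ for both $X$ and $Y$, bounds the expectation by a constant times
\[
\Big(\sum_a\E Z_a^2+\Big(\sum_a\E Z_a\Big)^2\Big)^2\lesssim(kd)^2 .
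\]
In the second sum, fine bins give $\E\phi_a^4\lesssim d_a^2+d_a^4/k^2\lesssim d_a^2$. So the term of a real vertex $a$ has norm $\lesssim kd_a$. The term of $0$ is at most $2d^2\le dk$. This proves $\|h\|\lesssim dk$.

\subsection*{Pairs in the same component}

If $u$ and $v$ lie in the same component of $\hat F$, their path in $\hat F$ is their path in $T$. Abbreviate $\xi_u=\xi_{uu'}$, and likewise $\beta_u$ and $\omega_u$. By the Markov property, the contribution of this pair to $h_1(X)$ is
\[
\E_Y\left[J_{u'v'}(\xi_u+\beta_u)(\xi_v+\beta_v)\right]=\pi_{uv}\xi_u\xi_v+\xi_ue_{uv}+\xi_ve_{vu}+\tilde e_{uv}.
\]
The coefficients are functions of $(X_{u'},X_{v'})$. They satisfy $|\pi_{uv}|\lesssim1$, $|e_{uv}|\lesssim\omega_v$ and $|\tilde e_{uv}|\lesssim\omega_u\omega_v$. We have $\E\omega_u\omega_v\lesssim k^{-2}$, by $(\mathcal A.4)$ if $u'\ne v'$ and by the use of fine bins if $u'=v'$. The first three terms have mean zero. So these pairs contribute $\lesssim d^2/k^2\le d\eta$ to $\theta$.

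The terms $\pi_{uv}\xi_u\xi_v$ are orthogonal. Indeed, the smallest subtree of $T$ containing two different pairs has a leaf that belongs to only one of them. The factor $\xi$ at that leaf has conditional mean zero given the rest of the subtree. For fixed $v$, the terms $\xi_ue_{uv}$ are also orthogonal, as we see by integrating out the vertex $u$ farther from $v$. Since $\|e_{uv}\|^2\lesssim1/k$ and $\|\tilde e_{uv}\|\lesssim1/k$, the total contribution to $\|h_1\|$ is
\[
\lesssim d+d\sqrt{d/k}+d^2/k\lesssim d .
\]

\subsection*{Pairs in different components}

For these pairs, $u'$ is the parent of $u$ when $\hat F^+$ is rooted at $0$. The term of (\ref{eq:h}) factors as $\zeta_u\zeta_v$, where $\zeta_u=J_{u'}D_u$. Write
\[
z_u=\E_Y\zeta_u=\pi_u\xi_u+e_u,\qquad\pi_u=\E_YJ_{u'},\qquad e_u=\E_Y[J_{u'}\beta_u].
\]
Here $\pi_u$ and $e_u$ are functions of $X_{u'}$ with $0\le\pi_u\le2$ and $|e_u|\le2\omega_u$. Exchanging $X$ and $Y$ shows that $\E\zeta_u=\E e_u=0$.

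For two components $\mathcal K\ne\mathcal K'$, let $a\in\mathcal K$ and $b\in\mathcal K'$ be the ends of the path between them in $T$. The law of $(X_{\mathcal K},X_{\mathcal K'})$ has density $1+r(X)$ with respect to the product of the two marginal laws, where $r(X)=\rho_{ab}(X_a,X_b)-1$. Write $\E^\otimes$ for expectation under that product. The kernel $r$ is the composition of the centered kernels along the path, each of which is an $L^2$ contraction. The first and last edges of the path are not in $\hat F$. So Lemma~\ref{lem:select} gives
\begin{equation}\label{eq:r}
\E^\otimes r^2\le\eta^2,\qquad\text{and}\qquad\E^\otimes r^2\le\eta^4\ \text{ unless }ab\in T .
\end{equation}

\emph{Variance.} For $u\in\mathcal K$ and $v\in\mathcal K'$,
\[
\E_Y[\zeta_u\zeta_v]=z_uz_v+\E_Y^\otimes[\zeta_u\zeta_v\,r(Y)].
\]
The square of the last term is at most $4\E_Y^\otimes[J_{u'}J_{v'}r(Y)^2]$. Integrating over $X$ shows that its norm is $\lesssim\eta$. These remainders contribute $\lesssim d^2\eta\le d$ to $\|h_1\|$. It remains to bound $\sum z_uz_v$.

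List the components so that each one after the first is joined by an edge of $T$ to the earlier ones. Within a component, list parents before children. Let $\mathcal F_v$ be generated by the variables listed before $v$, and put $\tilde\xi_v=S_v-\E[S_v\mid\mathcal F_v]$. By the chain rule, $\sum_{v\in\mathcal K}I(X_v;\mathcal F_v\mid X_{v'})$ is the MI between $X_{\mathcal K}$ and the earlier components. This is zero or the MI of one omitted edge, so it is at most $\eta^2$. Pinsker's inequality gives $\|\xi_v-\tilde\xi_v\|\le\eta$. We may therefore replace every $\xi$ by $\tilde\xi$, at a total cost $\lesssim d^2\eta\le d$.

The variables $\pi_v\tilde\xi_v$ are bounded martingale differences. Three sums remain.
\begin{itemize}
\item The sum of $\pi_u\tilde\xi_u\pi_v\tilde\xi_v$ has norm $\lesssim d$, by martingale orthogonality in the later index and then in the earlier one.
\item The sum of $e_ue_v$ has norm $\lesssim d^2/k\le d$, by $(\mathcal A.4)$ and (\ref{eq:osc}).
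\item The mixed terms equal $\sum_ve_vM_v$, where $M_v$ is the sum of $\pi_u\tilde\xi_u$ over $u$ outside the component of $v$. We have $|M_v|\le2d$. By Azuma's inequality, $|M_v|\lesssim\sqrt{d\ln k}$ except with probability $k^{-2}$. So $\|e_vM_v\|\lesssim\sqrt{d\ln k/k}+d/k\lesssim1$.
\end{itemize}
This proves $\|h_1\|\lesssim d$.

\emph{Bias.} Expanding $(1+r(X))(1+r(Y))$ and exchanging $X$ with $Y$ in one term gives
\begin{equation}\label{eq:bias}
\E[\zeta_u\zeta_v]=2\E^\otimes[z_uz_v\,r(X)]+\E^\otimes[\zeta_u\zeta_v\,r(X)r(Y)].
\end{equation}
The conditional mean $\E[\zeta_u\mid X_a,Y_a]$ has norm $\lesssim1$. If $u'\ne a$, it is bounded by $2B^2$. If $u'=a$, it equals $J_a\beta_u$, whose second moment is at most $2k\E\omega_u^2\le4$. The same holds for $\zeta_v$ and $b$. By Cauchy--Schwarz, the last term of (\ref{eq:bias}) is $\lesssim\eta^2$. By (\ref{eq:r}), so is the first term unless $ab\in T$. All these terms contribute $\lesssim d^2\eta^2\le d\eta$.

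Now let $ab\in T\setminus\hat F$. Summing the first term of (\ref{eq:bias}) over $u\in\mathcal K$ and $v\in\mathcal K'$ gives $2\E^\otimes[f(X_a)f'(X_b)r(X)]$. Here $f=\sum_{u\in\mathcal K}\E[z_u\mid X_a]$, and $f'$ is defined in the same way from $\mathcal K'$ and $b$. Split $f=f_0+f_1$, with $f_1=\sum_{u:\,u'=a}e_u$, and split $f'$ likewise. The function $f_1$ has mean zero, vanishes outside $R_a$, and satisfies $\E|f_1|\le4d_a/k$.

We claim that $|f_0|\lesssim1$. If $u'\ne a$, then $|\E[e_u\mid X_a]|\le B\E|e_u|\lesssim1/k$, and there are at most $d$ such terms. The term $\E[\pi_u\xi_u\mid X_a]$ vanishes unless $u$ is $a$ or an ancestor of $a$. Since $\rho\ge1/B$, conditioning across one edge multiplies the supremum norm of a centered function by at most $1-1/B$. So the term of the ancestor at distance $j\ge0$ is at most $2(1-1/B)^j$ in absolute value. Summing proves the claim.

It follows that $|\E^\otimes[f_0f_0'r]|\lesssim\eta$ and $|\E^\otimes[f_1f_1'r]|\lesssim d_ad_b/k^2$. The mixed terms are the reason for discarding $d_a$ bins. Let $P_x$ be the law of $X_b$ given $X_a=x$. These laws have monotone likelihood ratios. So the total variation between two of them is attained on a half-line, and it grows as the two values of $x$ move apart. For $x,x'\in R_a$, any $s$ below $R_a$, and any $t$ above $R_a$,
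\[
\TV(P_x,P_{x'})\le\TV(P_s,P_t)\le\TV(P_s,p_b)+\TV(P_t,p_b).
\]
Each discarded tail has probability at least $d_a/(2k)$, and $\E\TV(P_{X_a},p_b)^2\le\eta^2$. We can therefore choose $s,t$ so that the right side is $\lesssim\eta\sqrt{k/d_a}$. Up to a constant, this bounds the oscillation of $\E[f_0'(X_b)\mid X_a]$ on $R_a$. Since $f_1$ is centered and supported on $R_a$,
\[
|\E^\otimes[f_1f_0'r]|\lesssim\frac{d_a}{k}\,\eta\sqrt{k/d_a}\le\eta .
\]
The other mixed term is symmetric. Summing over the fewer than $d$ omitted edges gives $\lesssim d\eta+d^2/k^2\lesssim d\eta$. This proves (\ref{eq:goal}) and completes the proof of Theorem~\ref{thm:rate}.

\section{Proof of the Lower Bound}

We hide a different weak matching in each of many slices of the center of a star. Let $D=\lfloor(d-1)/2\rfloor\ge2$. For a small universal constant $c_0$, put
\[
\ell=\max\left\{1,\left\lfloor\tfrac12DN^{-1/6}\right\rfloor\right\},\qquad
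t=c_0\min\left\{N^{-1/3},\,dN^{-1/2},\,\ell^{-1/2}\right\},\qquad
R=2\left\lfloor\frac1{14t}\right\rfloor .
\]
Then $\ell\le D/2$, $\ell t^2\le1$, $2Nt^2\le R$, and $\ell t\sqrt N\le3c_0D$. Moreover, $t\sqrt\ell$ is at least a constant times $\min\{1,d/\sqrt N,\sqrt d\,N^{-5/12}\}$.

\emph{Construction.} We work on $(0,1]^d$, with the signs $\sigma_v$ of Section~\ref{sec:lower}. The center is $X_d$, and the leaves are $X_1,\dots,X_{2D}$. A remaining coordinate, if there is one, is independent and uniform. On the slice $(j-1)/R<x_d\le j/R$, put
\[
\mu_j=\frac{j-1/2}{R}-\frac12,\qquad y_v=\frac{\sigma_v-\mu_j}{\sqrt{1-\mu_j^2}},\qquad p^*(x)=\prod_{v=1}^{2D}(1+\mu_j\sigma_v).
\]
Then $p^*\in\mathcal T_2$. Within a slice, the $y_v$ are independent under $p^*$, with mean zero, variance one, and $|y_v|\le\sqrt3$.

For each slice, choose a matching $\mathcal M_j$ with $\ell$ edges between the first $D$ and the last $D$ leaves. On that slice put
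\[
p_{\mathcal M}(x)=p^*(x)\prod_{uv\in\mathcal M_j}(1+ty_uy_v).
\]
This is a density. Let $\mathcal P$ be the family of all such densities.

A strictly positive density on a box is \MTP{} if it is so in each pair of coordinates with the others fixed~\cite{kr}. For two leaves this holds because $t\ge0$. For the center and a leaf $u$, consider the conditional log odds of $\sigma_u$. It differs from $\ln\frac{1+\mu_j}{1-\mu_j}$ by at most $\ln\frac{1+3t}{1-3t}\le7t$. The first expression increases by at least $2/R\ge14t$ from one slice to the next. So the log odds is increasing in $x_d$, and $p_{\mathcal M}$ is \MTP.

\emph{Separation.} Let $q$ be Markov on a tree. First suppose that some $u\le2D$ is not adjacent to $d$ in that tree. Then under $q$, the variables $X_u$ and $X_d$ are independent given some other $X_v$. Under $p^*$, the conditional density of $X_d$ given $X_v$ is at least $1/2$. For increasing functions of $X_d$, the covariance is thus at least a quarter of its value under the uniform law. This gives
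\[
\Cov_{p^*}\left(\one\{\sigma_u=1\},\one\{X_d>1/2\}\mid X_v\right)\ge1/64 .
\]
The laws of $(X_u,X_v,X_d)$ under $p^*$ and $p_{\mathcal M}$ are within total variation $t/2$. By (\ref{eq:lip}), $\TV(p_{\mathcal M},q)\ge1/128-t/2\ge1/256$.

Otherwise $X_1,\dots,X_{2D}$ are independent given $X_d$ under $q$. Fix $X_d$ in slice $j$. Under $p_{\mathcal M}$, the $\ell$ matched pairs are independent, and the two sign indicators in each pair have covariance at least $t/8$. By (\ref{eq:lip}), each pair is at total variation distance at least $t/16$ from its conditional law under $q$. We now use the tensorization bound of~\cite{kont}: for a universal $c_1>0$,
\[
\TV\Big(\bigotimes_iP_i,\bigotimes_iP_i'\Big)\ge c_1\min\Big\{1,\Big(\sum_i\TV(P_i,P_i')^2\Big)^{1/2}\Big\}.
\]
So the two conditional laws are at distance at least $c_1t\sqrt\ell/16$. The distance between the joint laws is at least half the mean distance between the conditional laws. In both cases, $\TV(p_{\mathcal M},q)\ge\epsilon_N$.

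\emph{Indistinguishability.} Draw all matchings in $\mathcal M$ and $\mathcal M'$ independently and uniformly. Let $C_j$ be the number of cycles in the multigraph $\mathcal M_j\cup\mathcal M_j'$, counting a repeated edge as a cycle. When the two products are expanded, only unions of cycles have nonzero mean. Since $C_jt^2\le1$,
\[
\int\frac{p_{\mathcal M}p_{\mathcal M'}}{p^*}\le\frac1R\sum_j(1+t^2)^{C_j}\le1+\frac{2t^2}R\sum_jC_j .
\]
Fix $\mathcal M_j$ and reveal the edges of $\mathcal M_j'$ one at a time. Each is uniform over at least $D^2/4$ available pairs. It closes a cycle only by joining the two ends of a path that begins and ends with edges of $\mathcal M_j$, and there are at most $\ell$ such paths. So each step closes a cycle with conditional probability at most $4\ell/D^2$. Using $2Nt^2\le R$,
\[
\E\left(\int\frac{p_{\mathcal M}p_{\mathcal M'}}{p^*}\right)^N
\le\exp\left(\frac{4R\ell^2}{D^2}\left(e^{2Nt^2/R}-1\right)\right)
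\le\exp\left(\frac{16Nt^2\ell^2}{D^2}\right)\le e^{144c_0^2}.
\]
The left side is one plus the $\chi^2$ divergence of the averaged sample law from $(p^*)^{\otimes N}$. For small $c_0$, their total variation distance is at most $1/4$.

Finally, every forest approximation is Markov on a tree. So a certificate of level $1/4$ has $U\ge\epsilon_N$ with probability at least $3/4$ under each member of $\mathcal P$, and hence with probability at least $1/2$ under $p^*$. This proves Theorem~\ref{thm:lower}.

\end{document}
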